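\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Triple}{\mathit{Triple}}
\newcommand{\Literal}{\mathit{Literal}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Req}{\mathit{Req}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\Emp}{\mathit{Emp}}
\newcommand{\emp}{\mathit{emp}}
\newcommand{\out}{\mathit{out}}
\newcommand{\ONE}{\mathord{\texttt{1}}}
\newcommand{\MAYBE}{\mathord{\texttt{?}}}
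\newcommand{\MANY}{\mathord{\texttt{*}}}
\newcommand{\PLUS}{\mathord{\texttt{+}}}

\title{Consistency in Relational to RDF Data Exchange with Shape Constraints:
Undecidability, Dichotomies, and Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relational to RDF data exchange setting is \emph{consistent} if every source
instance that satisfies the source functional dependencies (fds) has a solution.
Boneva, Staworko, and Lozano stated that, for deterministic shape schemas,
consistency is coNP-complete with full source-to-target tgds and decidable with
existential ones. We show that both problems are undecidable, and we classify
their complexity for constant-free tgds, injective IRI constructors, and fds with
nonempty left-hand sides. Over every source schema with a nontrivial fd,
consistency is $\Pi^0_1$-complete. Over every other source schema it is
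PSPACE-complete with full tgds, EXPTIME-complete with existential tgds, and
NEXPTIME-complete if nondeterministic shape schemas are allowed. For every fixed
deterministic shape schema the problem is either in PTIME or $\Pi^0_1$-complete,
according to a simple criterion. We also recover coNP-completeness for a class of
settings with full tgds that permits arbitrary such fds and recursive shapes.
\end{abstract}

\section{Introduction}
Much of the RDF published on the Web is generated from relational databases by
mappings written in languages such as R2RML. Applications that consume this data
describe what they expect with \emph{shape constraints}, written in ShEx or
SHACL. For instance, the shape
\[
\textsf{:TEmp \{ :boss @:TEmp*; :email xsd:string? \}}
\]
allows an employee at most one email address and requires her bosses to be
employees too. The designer of a mapping wants to know in advance whether some
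legal database can produce triples that are irreconcilable with the shapes.

Boneva, Staworko, and Lozano~\cite{BSL20} formalized this question as the
\emph{consistency} problem of data exchange. The source has functional
dependencies (fds). The mapping is a set of source-to-target tuple-generating
dependencies (st-tgds) that build nodes with IRI constructors, and the setting is
\emph{constructive} if the st-tgds have no existential variables. Their main
theorem states that consistency of constructive settings with deterministic shape
schemas is coNP-complete. They also state that the problem is decidable for
existential st-tgds and $\Pi^p_2$-hard for nondeterministic shape schemas, and
they leave the exact complexity of both extensions open.

We determine the complexity of all three problems. The coNP upper bound and the
decidability claim \cite[Theorems~3 and~4]{BSL20} turn out to be incorrect.
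Throughout the paper IRI constructors are injective, st-tgds have no constants
other than predicates, and fds are nontrivial with nonempty left-hand sides. Our
contributions are the following.
\begin{itemize}
\item We classify all source schemas (Theorems~\ref{thm:source}
and~\ref{thm:nofd}). For every fixed source schema, consistency is complete for
the class shown below.
\begin{center}
\begin{tabular}{ll|cc}
st-tgds & shape schemas & no fd & at least one fd\\\hline
full & deterministic & PSPACE & $\Pi^0_1$\\
existential & deterministic & EXPTIME & $\Pi^0_1$\\
full or existential & nondeterministic & NEXPTIME & $\Pi^0_1$
\end{tabular}
\end{center}
\item We classify all deterministic shape schemas (Theorem~\ref{thm:shape}). For
a fixed shape schema, consistency of constructive settings is undecidable if an
at-most-one constraint is reachable from a cycle of types, and in PTIME
otherwise. With existential st-tgds it is undecidable if there is any at-most-one
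constraint, and in PTIME otherwise.
\item We define the \emph{depth} of a constructive setting with a deterministic
shape schema. For finite depth, consistency is coNP-complete provided that the
shape schema is acyclic or uses different predicates for literals and for other
nodes. Without this proviso it is PSPACE-complete (Theorem~\ref{thm:depth}).
\end{itemize}
An earlier paper~\cite{BLS18} proved decidability for \emph{fully-typed}
settings. That result is unaffected, and those settings have depth $0$. We do not
consider the results of~\cite{BSL20} on certain answers.

\paragraph{Organization}
Section~\ref{sec:example} gives an example on which the algorithm of~\cite{BSL20}
fails. Sections~\ref{sec:prelim} and~\ref{sec:de} set up the framework and
characterize the instances that have a solution. Sections~\ref{sec:fd}
and~\ref{sec:nofd} treat sources with and without fds. Section~\ref{sec:related}
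discusses related work and Section~\ref{sec:concl} concludes. Complete proofs are
in the appendix.

\section{Introductory Example}\label{sec:example}
Take the shape \textsf{:TEmp} above and a relation
$\Emp(\underline{\mathit{id}},\mathit{boss},\mathit{work},\mathit{home})$ that
stores two email addresses for every employee. A cautious designer declares the
type of an employee only if she and her boss each use a single address:
\begin{align}
\Emp(x,y,m,m)\land\Emp(y,z,n,n)&\Rightarrow\mathsf{TEmp}(\emp(x)),\label{ex1}\\
\Emp(x,y,m,n)&\Rightarrow\Triple(\emp(x),\textsf{:boss},\emp(y)),\label{ex2}\\
\Emp(x,y,m,n)&\Rightarrow\Triple(\emp(x),\textsf{:email},m),\\
\Emp(x,y,m,n)&\Rightarrow\Triple(\emp(x),\textsf{:email},n).
\end{align}
This setting is inconsistent. In the instance
\[
\{\Emp(1,2,a,a),\ \Emp(2,3,b,b),\ \Emp(3,3,c,d)\}
\]
the type passes from $\emp(1)$ through $\emp(2)$ to $\emp(3)$, which has two
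addresses.

The coNP algorithm of~\cite{BSL20} guesses a sequence of \emph{pairwise distinct}
st-tgds that brings a type to a node. It then checks whether the fds allow two
conflicting values at that node. Here the candidates are \eqref{ex1} and
\eqref{ex1}\eqref{ex2}. For both, the key forces the two addresses to be equal,
so the algorithm reports consistency. The conflict needs the sequence
\eqref{ex1}\eqref{ex2}\eqref{ex2}. Removing a repetition preserves the type that
is reached, but it may add equalities between values. Our results imply that the
length of the sequences needed has no computable bound.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Relational databases}
A \emph{source schema} $\Rb$ consists of a nonempty finite set of relation names
of positive arity and a set of fds $R:X\to A$. Here $X$ is a nonempty set of
positions of $R$ and $A\notin X$ is a position. An \emph{instance} is a finite
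set of facts over an infinite set of literal constants. It is \emph{consistent}
if it satisfies the fds. We write $K_N$ for the instance that contains all facts
over $\{1,\dots,N\}$. Note that $K_1$ is always consistent.

\paragraph{Graphs}
Let $\Tc$ be a finite set of types. A \emph{profile} is either $\{\Literal\}$ or
a subset of $\Tc$. A \emph{typed graph} is a finite graph whose edges, also
called triples, are labeled by predicates, and in which each node has a profile.
Literal nodes (literal constants and literal nulls) have profile $\{\Literal\}$
and no outgoing edges. The other nodes (IRIs and IRI nulls) have profiles
included in $\Tc$.

\paragraph{Shape schemas}
A \emph{shape schema} $\Sb=(\Tc,\delta)$ has a finite set $\delta$ of
\emph{constraints} $(T,p,U,\mu)$. A constraint has an \emph{owner} $T\in\Tc$, a
predicate $p$, a \emph{target} $U\in\Tc\cup\{\Literal\}$, and a multiplicity
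$\mu$, which is $\ONE$ (exactly one), $\MAYBE$ (at most one), $\PLUS$ (at least
one), or $\MANY$ (any number). It is \emph{functional} if
$\mu\in\{\ONE,\MAYBE\}$.

Let $X$ be a profile. A finite multiset $M$ of profiles \emph{matches} $(X,p)$ if
the following holds for every $T\in X$ that owns a constraint on $p$. The members
of $M$ can be distributed among the constraints $(T,p,U,\mu)$ so that each
constraint receives only profiles containing its target, in a number allowed by
its multiplicity. A typed graph is \emph{valid} if, for every node with profile
$X$ and every $p$, the multiset of profiles of its $p$-successors matches $(X,p)$.

A schema is \emph{deterministic} if no two constraints have the same owner and
predicate. Validity then amounts to the type propagation, functionality, and
existence rules of~\cite{BSL20}. For nondeterministic schemas it is the usual
ShEx semantics. The \emph{shape graph} has the vertices $\Tc$, and every
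constraint with a target in $\Tc$ is an edge from its owner to its target. A
schema is \emph{acyclic} if this graph is acyclic. It is \emph{separated} if no
predicate occurs both with the target $\Literal$ and with a target in $\Tc$.

\paragraph{Realizable profiles}
A profile is \emph{realizable} if it occurs in a valid typed graph. A multiset is
\emph{completable} for $(X,p)$ if it matches $(X,p)$ after the addition of
finitely many realizable profiles. For a deterministic schema we borrow two
notions from~\cite{BSL20}:
\begin{align*}
\Req(X)&=\{p\mid (T,p,U,\mu)\in\delta,\ T\in X,\ \mu\in\{\ONE,\PLUS\}\},\\
\Delta(X,p)&=\{U\mid (T,p,U,\mu)\in\delta,\ T\in X\}.
\end{align*}
We write $X\leadsto\Delta(X,p)$ whenever $p\in\Req(X)$.

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item Subsets of realizable profiles are realizable.
\item Realizability, and completability of a multiset $M$, are decidable in time
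$2^{\mathrm{poly}(|\Sb|)}\cdot\mathrm{poly}(|M|)$.
\item For deterministic $\Sb$, a profile is realizable iff every set reachable
from it by $\leadsto$ is a profile. In particular, all singletons are realizable,
and all profiles are if $\Sb$ is separated. Realizability is then in PSPACE, and
in coNP for acyclic $\Sb$.
\end{enumerate}
\end{lemma}

\section{Relational to RDF Data Exchange}\label{sec:de}
An \emph{IRI constructor} maps tuples of literal constants of a fixed length to
IRIs. Different constructors have disjoint ranges, as in~\cite{BSL20}, and each
is injective, as in~\cite{BGHMS23}. We may therefore treat $f(\bar a)$ as a
formal term. An \emph{st-tgd} has the form
$\varphi(\bar x)\Rightarrow\exists\bar y.\,\psi$. Its body $\varphi$ is a
conjunction of source atoms whose variables are $\bar x$. Its head $\psi$ is a
conjunction of atoms $\Triple(t,p,t')$ and $U(t)$ with $U\in\Tc\cup\{\Literal\}$.
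A term in the head is a variable or a constructor applied to variables from
$\bar x$. The st-tgd is \emph{full} if $\bar y$ is empty.

\begin{definition}[\cite{BSL20}]
A \emph{setting} $\E$ consists of a source schema $\Rb$, a shape schema $\Sb$,
and a finite set of st-tgds. It is \emph{constructive} if all its st-tgds are
full. A \emph{solution} for an instance $I$ is a valid typed graph that, together
with $I$, satisfies the st-tgds. The setting is \emph{consistent} if every
consistent instance has a solution.
\end{definition}

The \emph{export} $P(I)$ contains the head atoms of every st-tgd $\sigma$ for
every match $\bar a$ of its body in $I$, with each existential variable $y$
replaced by a \emph{placeholder} $y_\sigma(\bar a)$. Its \emph{terms} are the
constants and placeholders that occur as nodes. A valid typed graph is a solution
iff $P(I)$ maps to it by a homomorphism that fixes constants.

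\begin{definition}\label{def:cert}
A \emph{certificate} for $I$ is an equivalence $\approx$ on the terms of $P(I)$
together with a realizable profile $\lambda(t)$ for each term, constant on
equivalence classes, such that
\begin{enumerate}
\item[(a)] no class contains two constants;
\item[(b)] $\lambda(t)=\{\Literal\}$ if $t$ is a literal constant,
$\lambda(t)\subseteq\Tc$ if $t$ is an IRI or the subject of a triple, and
$U\in\lambda(t)$ if $U(t)\in P(I)$;
\item[(c)] for every class $C$ and predicate $p$, the multiset of profiles of the
$p$-successors of $C$ in $P(I)/{\approx}$ is completable for $(\lambda(C),p)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
An instance has a solution iff it has a certificate. Consequently, consistency of
arbitrary settings is in $\Pi^0_1$.
\end{lemma}

For deterministic schemas nothing has to be guessed. Let $\Res$ be a new label
that marks non-literal nodes. The \emph{closure} of $I$ is the least pair of an
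equivalence $\approx$ on the terms of $P(I)$ and a labeling
$\lambda(t)\subseteq\Tc\cup\{\Literal,\Res\}$, constant on classes, such that
\begin{itemize}
\item $\lambda(t)$ contains $\Literal$ if $t$ is a literal constant, $\Res$ if
$t$ is an IRI or a subject, and $U$ if $U(t)\in P(I)$;
\item if $T\in\lambda(t)$, $(T,p,U,\mu)\in\delta$, and $\Triple(t,p,u)\in P(I)$,
then $U\in\lambda(u)$;
\item if moreover this constraint is functional, $t\approx t'$, and
$\Triple(t',p,u')\in P(I)$, then $u\approx u'$.
\end{itemize}
The instance has a \emph{value clash} if its closure identifies two constants. It
has a \emph{kind clash} if some $\lambda(t)$ contains $\Literal$ and another
label, or if some $\lambda(t)\setminus\{\Res\}$ is an unrealizable profile.

In a constructive setting the first two rules alone give the \emph{core
pre-solution} of~\cite{BSL20}. A \emph{violation} is a node of the core
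pre-solution that has two $p$-successors and a type owning a functional
constraint on $p$.

\begin{lemma}\label{lem:clash}
Let $\Sb$ be deterministic.
\begin{enumerate}
\item An instance has a solution iff it has no value clash and no kind clash.
\item If some instance has a kind clash, then so does $K_1$.
\item If some instance has a value clash, then so does $K_2$.
\item In a constructive setting, an instance has a value clash iff it has a
violation.
\end{enumerate}
\end{lemma}

\section{Consistency with Source Dependencies}\label{sec:fd}
We first show that a single fd of any form causes undecidability. We then
identify a decidable class of settings and use it to classify shape schemas.

\subsection{Fixed Source Schema}
Let $\Sb_0$ be the schema with one type $T$ and the constraints $(T,p,T,\MANY)$
and $(T,q,\Literal,\MAYBE)$. Up to renaming, this is the schema of
Section~\ref{sec:example}. The propagation of $T$ along $p$-edges runs a program
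whose registers are the arguments of constructors. An fd gives this program one
unary partial function $s$. The program can test equalities freely, but it can
test only one inequality, at the very end, by producing two $q$-edges.

A counter machine needs many tests $x\neq r$, where $r$ represents zero. We reduce
all of them to the single test $s(r)\neq r$. To certify $x\ne r$, the program
repeats the displacement from $r$ to $x$ until it arrives at $s(r)$. If $x=r$,
this forces $s(r)=r$. If $s$ is a cycle of prime length, it succeeds for every
$x\neq r$.

\begin{theorem}\label{thm:source}
Let $\Rb$ be any source schema with at least one fd. Consistency of settings over
$\Rb$ is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard already for constructive
settings with the shape schema $\Sb_0$ and constructors of arity at most five.
\end{theorem}

\subsection{Settings of Finite Depth}
Fix a constructive setting with a deterministic shape schema. We refine the
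accessibility relation of~\cite{BSL20} on pairs $(T,f)$ of a type and a
constructor. There are two kinds of \emph{steps}, and each inherits the body of
its st-tgd.
\begin{itemize}
\item A head atom $T(f(\bar y))$ is an \emph{entry} to $(T,f)$ with output
$\bar y$.
\item A head atom $\Triple(f(\bar x),p,g(\bar y))$ and a constraint $(T,p,U,\mu)$
with $U\in\Tc$ form an \emph{edge} from $(T,f)$ to $(U,g)$, with input $\bar x$
and output $\bar y$. The edge is \emph{declared} if the same head contains
$U(g(\bar y))$.
\end{itemize}
A \emph{derivation} of $(T,f)$ is an entry followed by a possibly empty path of
edges that ends in $(T,f)$. A \emph{realization} of it in an instance chooses a
match for the body of every step, so that each output has the same value as the
next input.

Some steps can produce any desired output without disturbing the rest of the
instance. The following condition adapts the non-key-conflicting dependencies
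of~\cite{CLR03}. A step is \emph{non-conflicting} if no variable is repeated in
its output or within a body atom, and the body atoms can be ordered as follows.
For each atom, the set of its positions that hold variables of the output or of
earlier atoms does not properly contain the left-hand side of an fd of its
relation. A pair $(T,f)$ is \emph{free} if it has a derivation all of whose steps
are non-conflicting.

\begin{definition}
The \emph{residual graph} consists of the pairs that have a derivation, and of
the edges between them that are not declared and do not enter a free pair. The
\emph{depth} of the setting is the supremum of the lengths of the paths in this
graph, repetitions allowed, that end in a pair $(T,f)$ where $T$ owns a
functional constraint. It is $0$ if there is no such path.
\end{definition}

Acyclic shape schemas give finite depth, but so do many recursive ones. In the
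fully-typed settings of~\cite{BLS18} every edge between pairs that have a
derivation is declared, so the depth is $0$. The bug-tracking example
of~\cite{BSL20} is recursive and not fully typed. All its steps are
non-conflicting, so it has depth $0$ as well.

\begin{theorem}\label{thm:depth}
For constructive settings with deterministic shape schemas and finite depth,
consistency is
\begin{enumerate}
\item coNP-complete if the shape schemas are acyclic or separated;
\item in PTIME if the depth is bounded by a constant and the shape schema is
separated or fixed;
\item PSPACE-complete in general, and PSPACE-hard already at depth $0$.
\end{enumerate}
\end{theorem}

The hardness in the last item comes from kind clashes alone.

\subsection{Fixed Shape Schema}
A shape schema is \emph{critical} if the owner of some functional constraint lies
on a cycle of the shape graph or is reachable from one.

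\begin{theorem}\label{thm:shape}
Let $\Sb$ be any deterministic shape schema, and consider the settings whose
shape schema is $\Sb$.
\begin{enumerate}
\item For constructive settings, consistency is $\Pi^0_1$-complete if $\Sb$ is
critical, and in PTIME otherwise.
\item With existential st-tgds, consistency is $\Pi^0_1$-complete if $\Sb$ has a
functional constraint, and in PTIME otherwise.
\end{enumerate}
The lower bounds hold with unary constructors and a fixed source schema that has
two relations, each with a single-attribute primary key.
\end{theorem}

\section{Consistency without Source Dependencies}\label{sec:nofd}
If there are no fds and the shape schema is deterministic, then by
Lemma~\ref{lem:clash} it suffices to examine $K_2$. For nondeterministic schemas
this argument fails, because a type may permit two successors and forbid three.
We must then find certificates for all $K_N$. By Ramsey's theorem we may restrict
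attention to certificates that depend only on the relative order of values. These
have exponential descriptions and can be verified on one $K_N$ with $N$
polynomial.

\begin{theorem}\label{thm:nofd}
For source schemas without fds, consistency is
\begin{enumerate}
\item PSPACE-complete for constructive settings with deterministic shape schemas;
\item EXPTIME-complete for existential st-tgds and deterministic shape schemas;
\item NEXPTIME-complete for nondeterministic shape schemas, both for constructive
settings and with existential st-tgds.
\end{enumerate}
The upper bounds hold when the whole setting is the input. Each lower bound holds
for every fixed source schema without fds and one fixed shape schema, with
constructors of unbounded arity.
\end{theorem}

\section{Related Work}\label{sec:related}
The framework is due to Boneva, Lozano, and Staworko~\cite{BLS18,BSL20}.
From~\cite{BSL20} we take the distinction between value and kind conflicts, the
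graph built from $\Req$ and $\Delta$, the chase test for a single derivation, and
the coNP lower bound. Consistency is called absolute consistency in XML data
exchange~\cite{BKM13}. A related type checking problem for graph transformations
is EXPTIME-complete~\cite{BGHMS23}; there the output graph is checked as it is,
and types are not propagated.

Recursion and fds are known to interact badly. Abiteboul and Hull~\cite{AH88}
proved that fd implication for Datalog is undecidable, and our undecidability
results are instances of the same phenomenon. Related results concern recursive
queries under keys and foreign keys~\cite{CR03}, and uninterpreted programs with
two unary functions and inequality tests~\cite{MMV19}. The dichotomies need more
than this. Theorem~\ref{thm:source} has only one function and one final
inequality at its disposal. Theorem~\ref{thm:shape} must cover schemas in which
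every branching is already a violation, and schemas with no recursion.

Several other techniques are borrowed. The use of $K_1$ and $K_2$ follows
Marnette's critical instance~\cite{Mar09}. Encoding machines by clauses over
$\{0,1\}$, with the two constants carried as extra arguments, is standard
\cite{Lew80,GP03}. The gates of our EXPTIME lower bound are those of Dwork,
Kanellakis, and Mitchell for unification~\cite{DKM84}. The NEXPTIME upper bound
follows the method of order-invariant solutions that Klin, Kopczy\'nski,
Ochremiak, and Toru\'nczyk use for infinite definable constraint satisfaction
problems~\cite{KKOT15}. In our case it must also handle the merging of
placeholders and the completion of neighborhoods. The hardness of realizability
parallels results on terminological schemas with disjointness~\cite{BDNS98}.

\section{Conclusion and Future Work}\label{sec:concl}
Consistency of relational to RDF data exchange is undecidable, already for
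constructive settings with deterministic shapes. We have determined its
complexity for every fixed source schema and for every fixed deterministic shape
schema, and we have given a class of settings on which coNP-completeness does
hold. We have not classified the problem when both schemas are fixed at once, or
for fixed nondeterministic shape schemas. Constants in st-tgds and foreign keys
in the source also remain to be studied.

\appendix
\section{Omitted Proofs}

\subsection{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:de}}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
(1) Given a node with profile $X$ in a valid graph and $X'\subseteq X$, add a
fresh node with the same successors and the profile $X'$. The graph stays valid.

(2) Whether a multiset matches $(X,p)$ is a flow problem for each $T\in X$, so it
is decidable in polynomial time. Suppose that $M+M'$ matches $(X,p)$. For every
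constraint that receives a member, mark one such member. Deleting the unmarked
members of $M'$ preserves all lower and upper bounds. Hence at most $|\delta|$
members of $M'$ are needed.

Now start with all profiles. Repeatedly delete a profile $X$ if, for some $p$, no
multiset of at most $|\delta|$ remaining profiles matches $(X,p)$. By the
observation above, with $M$ empty, no realizable profile is deleted. The
survivors are realized by a graph with $|\delta|+1$ nodes for each of them. Thus
realizability, and then completability, can be decided by exhaustive search
within the stated time.

(3) If the profile of a node in a valid graph includes $Y$ and $Y\leadsto Y'$,
then the profile of one of its successors includes $Y'$. So all sets reachable
from a realizable profile are profiles. Conversely, suppose that all sets
reachable from $X$ are profiles. Take one node for each such $Y$, with a $p$-edge
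to $\Delta(Y,p)$ for each $p\in\Req(Y)$. This graph is valid.

A singleton leads only to singletons, and in a separated schema every
$\Delta(Y,p)$ is a profile. A path to a non-profile can be guessed in polynomial
space. If $\Sb$ is acyclic, such a path has length at most $|\Tc|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
A homomorphism from $P(I)$ to a solution gives a certificate: take its kernel and
the profiles of the images. Conversely, given a certificate, take
$P(I)/{\approx}$ with the profiles $\lambda$. Name each class by its constant, or
by a fresh null of the appropriate kind. By (a) and (b) this is a typed graph
into which $P(I)$ maps. For each class $C$, each $p$, and each occurrence of a
profile $Y$ added in (c), add a fresh copy, made of nulls, of a valid graph that
realizes $Y$. Join $C$ by a $p$-edge to a node with profile $Y$ in this copy. The
result is valid.

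By Lemma~\ref{lem:real}, the existence of a certificate for a given instance is
decidable. Hence inconsistency is recursively enumerable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clash}]
By Lemma~\ref{lem:real}(1), a set of labels that forms a kind clash still forms
one after labels are added.

(1) Take a homomorphism from $P(I)$ to a solution. Its kernel and the profiles of
the images, with $\Res$ added for non-literal nodes, satisfy the closure rules
and have no clash. So the closure has no clash either. Conversely, a closure
without clashes becomes a certificate when $\Res$ is erased. Conditions (a) and
(b) are immediate. If a class has a $p$-successor, then its $p$-successors already
match, by the second and third closure rules. If it has none, then the empty
multiset is completable because the profile of the class is realizable.

(2) and (3) Any map $\eta$ from values to $\{1,\dots,N\}$ sends matches in $I$ to
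matches in $K_N$. Applied to the arguments of terms, it maps $P(I)$ into
$P(K_N)$. The preimage of the closure of $K_N$ satisfies the closure rules for
$I$, so $\eta$ preserves equivalences and labels. With $N=1$ this gives (2). For
(3), suppose that $c\approx c'$ are distinct constants. If both are literals, let
$\eta$ separate them. If both are built by the same constructor, let $\eta$
separate their arguments at a position where they differ. Otherwise take any
$\eta$. In each case $\eta(c)\neq\eta(c')$ and $N=2$ suffices.

(4) All terms are constants, so a violation gives a value clash. If there is no
violation, then the core pre-solution with the identity relation is the closure.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fd} (Consistency with Source Dependencies)}

A \emph{two-counter machine} $\Mc$ has states $0,\dots,h$ and transitions between
states that increment a counter, decrement a positive counter, or test a counter
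for zero. Every state other than $h$ has either one increment, or one decrement
and one zero test of the same counter. The state $h$ has no transition. A
configuration is a triple of a state and two counter values. We say that $\Mc$
\emph{halts} if it reaches $(h,0,0)$ from $(0,0,0)$. Halting is
$\Sigma^0_1$-complete~\cite{Min67}.

\subsubsection*{Proof of Theorem~\ref{thm:source}}
The upper bound is Lemma~\ref{lem:cert}. For the lower bound we build a setting
that is inconsistent iff $\Mc$ halts.

\paragraph{A function from an fd}
Choose an fd $R:X\to A$ with $|X|$ minimum. Choose $B\in X$ and let
$Z=X\setminus\{B\}$. Let $\Succ_r(x,y)$ be the $R$-atom with $r$ at the positions
in $Z$, with $y$ at $A$, and with $x$ everywhere else. In a consistent instance,
$\Succ_r$ is the graph of a partial function $s_r$ for every value $r$.

For $n\geq2$ let $C_n=\{\Succ_0(i,(i+1)\bmod n)\mid 0\le i<n\}$. Two different
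facts of $C_n$ agree exactly on $Z$. By minimality $Z$ contains no left-hand side
of an fd of $R$, so $C_n$ is consistent.

\paragraph{The setting}
We use a ternary constructor $f_\ell$ for every state $\ell$, and a constructor
$g_\tau$ of arity five for every increment or decrement $\tau$. We write
$t\to t'$ for $\Triple(t,p,t')$. For every variable $w$ in its head, each rule
below has an implicit body atom $\Succ_r(w,w^*)$ with $w^*$ fresh. The first two
rules are
\begin{align*}
&\Rightarrow T(f_0(r,r,r)),\\
\Succ_r(r,u)&\Rightarrow\Triple(f_h(r,r,r),q,r)\land\Triple(f_h(r,r,r),q,u).
\end{align*}
Let $\tau$ be a transition from $\ell$ to $\ell'$ on the first counter; the second
counter is treated symmetrically. A zero test gives the rule
$\Rightarrow f_\ell(r,r,y)\to f_{\ell'}(r,r,y)$. An increment gives
\begin{align*}
\Succ_r(x',x)&\Rightarrow f_\ell(r,x,y)\to g_\tau(r,x',y,r,r),\\
\Succ_r(r,u)&\Rightarrow g_\tau(r,x',y,u,r)\to f_{\ell'}(r,x',y),
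\end{align*}
and a decrement gives
\begin{align*}
&\Rightarrow f_\ell(r,x,y)\to g_\tau(r,x,y,r,r),\\
\Succ_r(r,u)\land\Succ_r(x,x')&\Rightarrow g_\tau(r,x,y,u,r)\to f_{\ell'}(r,x',y).
\end{align*}
In both cases we add
\begin{align}
\Succ_r(u,u')\land\Succ_r(v,v')&\Rightarrow
  g_\tau(r,x,y,u,v)\to g_\tau(r,x,y,u',v'),\label{adv}\\
&\Rightarrow g_\tau(r,x,y,u,x)\to g_\tau(r,x,y,u,r).\label{reset}
\end{align}
All subjects and all $p$-objects are IRIs, and all $q$-objects are literals, so
there is no kind clash. By Lemma~\ref{lem:clash}, a consistent instance has no
solution iff, for some $r$, the node $f_h(r,r,r)$ gets the type $T$ and $s_r(r)$
is defined and differs from $r$.

\paragraph{Inconsistency implies halting}
Take such an $r$ and write $s=s_r$. Since $p$-edges preserve the first argument,
there is a $p$-path from $f_0(r,r,r)$ to $f_h(r,r,r)$. Consider a maximal segment
of this path that consists of nodes $g_\tau(r,x,y,u,v)$. It starts with $u=v=r$
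and ends with $u=s(r)$ and $v=r$. Suppose that $x=r$. Then \eqref{reset} changes
nothing, and \eqref{adv} preserves $u=v$ because $s$ is a function. This gives
$s(r)=r$, a contradiction. Hence $x\neq r$ in every such segment.

Let $\|x\|$ be the least $k$ with $s^k(x)=r$, if there is one. We claim that for
every node $f_\ell(r,x,y)$ on the path, $(\ell,\|x\|,\|y\|)$ is defined and is a
reachable configuration. This holds for the first node. A zero test is passed
only if $x=r$, that is, $\|x\|=0$. An increment replaces $x$ by some $x'\neq r$
with $s(x')=x$, so $\|x'\|=\|x\|+1$. A decrement replaces some $x\neq r$ by
$s(x)$, and $\|s(x)\|=\|x\|-1$. The claim follows by induction. At the last node
it says that $\Mc$ halts.

\paragraph{Halting implies inconsistency}
Take a prime $n$ larger than all counter values in the run. In $C_n$ let $r=0$,
and represent the value $k$ by $-k\bmod n$. In every increment and decrement the
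tested register $x$ lies in $\{1,\dots,n-1\}$. Starting from $v=0$, apply
\eqref{adv} $x$ times and then \eqref{reset}. This round adds $x$ to $u$ and
restores $v=0$. Since $x$ is invertible modulo $n$, some number of rounds leads to
$(u,v)=(1,0)$, where the segment can be left. Thus $f_h(0,0,0)$ gets the type $T$,
and $s_0(0)=1\neq0$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:depth}}

\begin{lemma}\label{lem:extend}
Given a non-conflicting step, a consistent instance $I$, and a tuple $\bar b$ of
the length of the output, there is a consistent $I'\supseteq I$ in which the body
of the step has a match with output $\bar b$.
\end{lemma}
\begin{proof}
Assign $\bar b$ to the output variables and process the atoms in their order. Let
$Z$ be the set of positions of the current atom whose variables already have
values. If some fact has these values on $Z$, use it to assign the remaining
variables, which are pairwise distinct. Otherwise add a fact with these values on
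$Z$ and fresh values elsewhere. It agrees with each old fact of its relation on a
proper subset of $Z$. Such a subset contains no left-hand side of an fd, so the
instance stays consistent.
\end{proof}

\paragraph{Computing free pairs}
The condition on an atom in the definition of a non-conflicting step remains true
if fewer atoms precede it. So an order can be found greedily from the end: place
last any atom that satisfies the condition when all remaining atoms precede it,
and continue with the others. By graph search we then compute in polynomial time
all free pairs, and one shortest non-conflicting derivation for each. We call it
the \emph{chosen} derivation.

\paragraph{Upper bounds}
First test $K_1$ for a kind clash. Its closure is computable in polynomial time,
so the cost is that of polynomially many realizability tests. By
Lemma~\ref{lem:real}, the absence of a kind clash can be checked in PSPACE in
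general, in coNP for acyclic schemas, and in PTIME for separated or fixed ones.

Suppose that $K_1$ has no kind clash. Then no instance has one, and it remains to
decide whether a consistent instance has a violation. Types from $\Tc$ now occur
only on IRIs. Moreover, $f(\bar a)$ has the type $T$ in the core pre-solution iff
some derivation of $(T,f)$ has a realization with last output $\bar a$.

Call a derivation \emph{short} if it consists of a single entry or a chosen
derivation, followed by a path of the residual graph. We claim that if a
consistent instance has a violation, then some consistent instance has a
violation whose type comes from a short derivation. Take a realized derivation of
the type of the violation. If all its edges are residual, it is short. Otherwise
let its last non-residual edge enter $(U,g)$ with output value $\bar b$. If this
edge is declared, replace it and all earlier steps by the entry to $(U,g)$ from
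the same st-tgd, with the same match. If it is not declared, then $(U,g)$ is
free. Apply Lemma~\ref{lem:extend} to the steps of its chosen derivation, from
last to first. This realizes the chosen derivation with last output $\bar b$ in a
consistent extension of the instance. All other matches survive in the extension,
which proves the claim.

For one derivation we use the test of~\cite{BSL20}. Take a derivation of $(T,f)$,
a functional constraint of $T$ on $p$, and head atoms $\Triple(f(\bar z),p,t)$ and
$\Triple(f(\bar z'),p,t')$, possibly the same. Take variable-disjoint copies of
the bodies of all steps and of these two atoms. Unify each output with the next
input, and the last output with $\bar z$ and $\bar z'$. Then identify variables
as required by the fds until none is violated. This takes polynomial time. If $t$
and $t'$ are still different terms, then the result, read as an instance, is
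consistent and has a violation. Conversely, matches in a consistent instance that
produce a violation in this way satisfy all the identifications made, so $t$ and
$t'$ remain different.

If the depth $d$ is finite, then it is smaller than the number of pairs. The
relevant short derivations therefore have polynomial length, and there are
$|\E|^{O(d+1)}$ of them. So the existence of a violation is in NP, and in PTIME
for bounded $d$. All three upper bounds follow.

\paragraph{Lower bound for (1)}
We recall the reduction of~\cite{BSL20}. Given a CNF with $n$ variables and $m$
clauses, take binary relations $V_0,V_1,R_1,\dots,R_n$, each with its first
attribute as key. Take the constraints $(T_j,p,T_{j+1},\MANY)$ for $1\le j\le m$
and $(T_{m+1},q,\Literal,\MAYBE)$. This schema is acyclic and separated. One rule
has the body $V_0(x,z)\land V_1(x,o)$ and the head
\[
T_1(f_1(x))\land\Triple(f_{m+1}(x),q,z)\land\Triple(f_{m+1}(x),q,o).
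\]
Whenever the value $b$ of the $i$-th variable satisfies clause $j$, add
\[
R_i(x,y)\land V_b(x,y)\Rightarrow\Triple(f_j(x),p,f_{j+1}(x)).
\]
There is no kind clash. A violation needs $z\neq o$ and all $m$ edges for the same
$x$. By the keys, each $R_i$ then selects at most one truth value, so the CNF is
satisfiable. Conversely, a satisfying assignment gives such an instance.

\paragraph{Lower bound for (3)}
Take a deterministic Turing machine that works on $n\geq2$ binary cells. The type
$(j,b)$ says that cell $j$ holds $b$ and is not scanned. The type $(j,b,s)$ says
that it holds $b$ and is scanned in state $s$. Thus a configuration is a profile
with $n$ elements. Each type $\tau=(i,a,s)$ has its own predicate $p_\tau$.

Suppose that in a nonaccepting state $s$, reading $a$ in cell $i$, the machine
writes $a'$ and moves to cell $i'\neq i$ in state $s'$. Then every type $\omega$,
with cell $j$ and bit $b$, gets the constraint $(\omega,p_\tau,\omega',\mu)$. Here
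$\omega'$ is $(i,a')$ if $j=i$, is $(j,b,s')$ if $j=i'$, and is $(j,b)$ otherwise.
The multiplicity is $\PLUS$ if $\omega=\tau$ and $\MANY$ otherwise. If $s$ is
accepting, we use $(\tau,p_\tau,\Literal,\PLUS)$, and
$(\omega,p_\tau,\omega,\MANY)$ for all $\omega\neq\tau$.

The relation $\leadsto$ follows the run, and it reaches a non-profile iff the
machine accepts. Take one st-tgd that gives a node all types of the initial
configuration. There is no functional constraint, so the depth is $0$. By
Lemmas~\ref{lem:real} and~\ref{lem:clash}, the setting is inconsistent iff the
machine accepts. \qed

\subsubsection*{Proof of Theorem~\ref{thm:shape}}
\paragraph{Upper bounds}
Membership in $\Pi^0_1$ is Lemma~\ref{lem:cert}. If $\Sb$ is not critical, then a
path of the shape graph that ends in the owner of a functional constraint repeats
no type. So every constructive setting has depth at most $|\Tc|$, and
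Theorem~\ref{thm:depth}(2) applies. If $\Sb$ has no functional constraint, then
no instance has a value clash, even with existential st-tgds. It then suffices to
test $K_1$ for a kind clash, which takes polynomial time.

\paragraph{Storing a run in the source}
Both lower bounds use the relations
\[
\Cell(\underline{\mathit{id}},\mathit{flag},\mathit{next})
\quad\text{and}\quad
\Row(\underline{\mathit{id}},\mathit{next},z,o,x_0,x_1,x_2).
\]
A row has two flags $z,o$ and three pointers to lists of cells, which hold the
state and the counters in unary. With $w_0=x$ and fresh $w_1,\dots,w_{k+1}$, let
\[
\Num_k(x)=\textstyle\bigwedge_{j<k}\Cell(w_j,o,w_{j+1})\land\Cell(w_k,z,w_{k+1}).
\]
For a transition $\tau$ from $\ell$ to $\ell'$ on counter $i\in\{1,2\}$, define
\begin{align*}
\Init(c,z,o)&=\Row(c,d,z,o,\bar x)\land\Num_0(x_0)\land\Num_0(x_1)\land\Num_0(x_2),\\
\Halt(z,o)&=\Row(z,z,z,o,\bar x)\land\Num_h(x_0)\land\Num_0(x_1)\land\Num_0(x_2),\\
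\Step_\tau(c,d)&=\Row(c,d,z,o,\bar x)\land\Row(d,d',z,o,\bar y)\\
&\qquad{}\land\Num_\ell(x_0)\land\Num_{\ell'}(y_0)\land\theta_\tau.
\end{align*}
In $\Step_\tau$, the variables $x_{3-i}$ and $y_{3-i}$ are the same. The formula
$\theta_\tau$ is $\Cell(y_i,o,x_i)$ for an increment, $\Cell(x_i,o,y_i)$ for a
decrement, and $\Num_0(x_i)\land\Num_0(y_i)$ for a zero test.

Consider a consistent instance. We name a row by its identifier, and call it
\emph{proper} if its flags differ. With the flags of a proper row, every value
satisfies $\Num_k$ for at most one $k$, by the key of $\Cell$. A row
\emph{encodes} $(k_0,k_1,k_2)$ if it is proper and $\Num_{k_j}(x_j)$ holds for
$j=0,1,2$. The keys give the following facts.
\begin{enumerate}
\item[(F1)] A proper row that matches $\Init$ encodes $(0,0,0)$. A proper row
that matches $\Halt$ encodes $(h,0,0)$.
\item[(F2)] If $\Step_\tau(c,d)$ holds, then $c$ and $d$ have the same flags. If
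one of them encodes a configuration, then both do, and $\tau$ leads from the
configuration of $c$ to that of $d$.
\end{enumerate}

If $\Mc$ halts with the run $\gamma_0,\dots,\gamma_n$, we define a consistent
instance $I_\Mc$. Take values $z\neq o$ and distinct values $c_0,\dots,c_n$ with
$c_n=z$, and put $c_{n+1}=c_n$. The instance contains
$\Row(c_j,c_{j+1},z,o,\gamma_j)$ for $0\le j\le n$. It also contains
$\Cell(0,z,0)$, and $\Cell(k,o,k-1)$ for all positive $k$ up to the largest
number in the run. It satisfies $\Init(c_0,z,o)$ and $\Halt(z,o)$, and for each
$j<n$ it satisfies some $\Step_\tau(c_j,c_{j+1})$.

\paragraph{Lower bound for (1)}
Since $\Sb$ is critical, there are a constraint $e_1$ on a cycle, with target
$T_1$, and a functional constraint $e_*$ whose owner is reachable from $T_1$.
Possibly $e_1=e_*$. Take a unary constructor $f_T$ for each type $T$, and let
$f_{\Literal}(x)=x$. For $e=(T,p,U,\mu)$ write $e(a,b)$ for
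$\Triple(f_T(a),p,f_U(b))$. The st-tgds are
\begin{align*}
\Init(c,z,o)&\Rightarrow T_1(f_{T_1}(c)),\\
\Step_\tau(c,d)&\Rightarrow e_1(c,d)&&\text{for every transition }\tau,\\
\Row(c,d,z,o,\bar x)&\Rightarrow e(c,c)&&\text{for every constraint }e\neq e_1,\\
\Halt(z,o)&\Rightarrow e_*(z,z)\land e_*(z,o).
\end{align*}
As $\Sb$ is deterministic, a term $f_U(a)$ can receive no type other than $U$.
Singletons are realizable, so there is no kind clash.

Suppose that $\Mc$ halts. Shortest paths in the shape graph from $T_1$ to the
owners of $e_1$ and $e_*$ avoid $e_1$, because $e_1$ returns to $T_1$. So in
$I_\Mc$ the type $T_1$ reaches $f_{T_1}(c_j)$ for $j=0,\dots,n$. Then $f_T(z)$
receives the owner $T$ of $e_*$, and the last rule creates a violation.

Suppose that $\Mc$ does not halt, and take any consistent instance. Call a row
\emph{good} if it is not proper or encodes a reachable configuration. By (F1), a
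good row $c$ that matches $\Halt$ is not proper. Its \emph{next} value and both
its flags then equal $c$, so the last rule yields only $e_*(c,c)$. By (F1), (F2),
and induction on propagation, $f_T(c)$ receives its type only if $c$ is a good
row. Such a node has at most one successor along each constraint $e$. Indeed, the
argument of the successor is the \emph{next} value of $c$ if $e=e_1$, and it is
$c$ otherwise. Hence there is no violation.

\paragraph{Lower bound for (2)}
Let $(T,p,U,\mu)$ be a functional constraint. Take two unary constructors $f$ and
$g$, except that $g(x)=x$ if $U=\Literal$. Write $H(c,t)$ for
$T(f(c))\land\Triple(f(c),p,t)$. The st-tgds are
\begin{align*}
\Init(c,z,o)&\Rightarrow H(c,g(z)),\\
\Step_\tau(c,d)&\Rightarrow\exists w.\,H(c,w)\land H(d,w),\\
\Halt(z,o)&\Rightarrow H(z,g(o)).
\end{align*}
If $\Mc$ halts, then the closure of $I_\Mc$ identifies the $p$-successors of
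$f(c_0),\dots,f(c_n)$. So $g(z)\approx g(o)$, which is a value clash.

Suppose that $\Mc$ does not halt, and take any consistent instance. For a row $c$
with flags $z,o$, let $v(c)=o$ if $c$ encodes a configuration from which $\Mc$
reaches $(h,0,0)$, and let $v(c)=z$ otherwise. By (F1), rows that match $\Init$
have $v(c)=z$ and rows that match $\Halt$ have $v(c)=o$; for rows that are not
proper this is trivial. By (F2) and the determinism of $\Mc$, $\Step_\tau(c,d)$
implies $v(c)=v(d)$. Map the placeholder of each such match to $g(v(c))$. In the
image, every node $f(c)$ has the single successor $g(v(c))$, and the other nodes
have none. Give the nodes $f(c)$ the profile $\{T\}$ and the others the profile
$\{U\}$. Singletons are realizable, so this defines a certificate. \qed

\subsection{Proofs for Section~\ref{sec:nofd} (Consistency without Source Dependencies)}
We prove Theorem~\ref{thm:nofd}. Note that every assignment of values from
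$\{1,\dots,N\}$ to the variables of a body is a match in $K_N$.

\subsubsection*{Upper bounds}
\paragraph{Deterministic schemas}
By Lemma~\ref{lem:clash}, and since $K_1\subseteq K_2$, the setting is consistent
iff $K_2$ has a solution. The export $P(K_2)$ has exponential size, so its closure
can be computed and tested in exponential time. This gives (2). For (1), we test
$K_1$ for a kind clash in PSPACE by Lemma~\ref{lem:real}. To find a violation in
$K_2$, we guess the path along which its type is propagated, one match at a time,
and keep only the current node and type. This needs polynomial space.

\paragraph{Nondeterministic schemas}
We allow existential st-tgds. A certificate for an instance restricts to a
certificate for each subinstance, because the multisets in (c) lose only
realizable profiles. So the setting is consistent iff every $K_N$ has a
certificate.

Let $k\geq1$ bound the number of variables in a body and the arity of every
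constructor. Each term of $P(K_N)$ has a unique form $s(\bar a)$ with
$|\bar a|\le k$, where the \emph{symbol} $s$ is a constructor, a placeholder name
$y_\sigma$, or the identity (for literals). The \emph{order type} of a tuple
records the relations $<$ and $=$ between its entries. A \emph{pattern} specifies
a profile for $s(\bar a)$ as a function of $s$ and the order type of $\bar a$. It
also specifies whether $s(\bar a)\approx s'(\bar b)$, as a function of $s$, $s'$,
and the order type of $\bar a\bar b$. A pattern has exponential size. It is
\emph{$N$-good} if it defines a certificate for $K_N$. An $N$-good pattern is
$N'$-good for all $N'\le N$.

\begin{lemma}\label{lem:ramsey}
The setting is consistent iff some pattern is $N$-good for all $N$.
\end{lemma}
\begin{proof}
One direction is immediate. For the other, fix $N$ and take a certificate for
$K_L$ with $L$ large. Color each set $\{a_1<\dots<a_j\}$ with $j\le2k$ by the
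restriction of the certificate to the terms whose arguments lie in this set, with
each $a_i$ renamed to $i$. The number of colors is bounded independently of $L$.
By Ramsey's theorem, for large $L$ there is a set of $N$ values in which the color
of a subset depends only on its size. Restrict the certificate to the facts over
these values, and rename the values to $1,\dots,N$ in order. The resulting
certificate for $K_N$ is defined by a pattern. There are finitely many patterns,
so one of them is $N$-good for infinitely many $N$, and hence for all $N$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $m=|\delta|+1$ and $N_0=(k+1)(km+1)$. An $N_0$-good pattern is $N$-good for
all $N$.
\end{lemma}
\begin{proof}
Every fact of $P(K_N)$ comes from a match that uses at most $k$ values. An
order-preserving injection of the values of some matches into $\{1,\dots,N_0\}$
maps their facts to facts of $P(K_{N_0})$. On the terms of these facts it is
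injective, and it preserves profiles, $\approx$, and $\not\approx$. A failure of
any requirement of Definition~\ref{def:cert} other than (c) involves at most
three facts. Since $N_0\geq3k$, there is no such failure.

For (c), take a class $C$ in $K_N$, a term $t\in C$, and a match that produces
$t$. Embed the values of this match into $\{1,\dots,N_0\}$ in order, leaving at
least $km$ unused values before the first, after the last, and between any two of
them. Let $C'$ be the class of the image of $t$. It has the same profile $X$ as
$C$. Let $M$ and $M'$ be the multisets of profiles of the $p$-successors of $C$
and of $C'$.

Suppose that $C$ has $j\le m$ different $p$-successors with a profile $Y$. They
are witnessed by $j$ triples, whose matches use at most $km$ values. The embedding
extends to these values, so $C'$ also has $j$ different $p$-successors with
profile $Y$. Hence $M'$ includes the multiset $M^-$ obtained from $M$ by capping
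all multiplicities at $m$. As $M'$ is completable and consists of realizable
profiles, $M^-+W$ matches $(X,p)$ for some multiset $W$ of realizable profiles.

Every profile in $M-M^-$ has $m>|\delta|$ copies in $M^-$. So for each $T\in X$
that owns a constraint on $p$, two of these copies are given to the same
constraint. That constraint has multiplicity $\MANY$ or $\PLUS$ and can take the
additional copies too. Thus $M+W$ matches $(X,p)$.
\end{proof}

The algorithm guesses a pattern and checks that it is $N_0$-good. The export
$P(K_{N_0})$ has at most $|\E|\cdot N_0^k$ facts, so by Lemma~\ref{lem:real} the
check takes exponential time. This gives the upper bound in (3).

\subsubsection*{Lower bounds}
A \emph{Boolean atom} has the form $A(\bar t)$, where each $t_i$ is $0$, $1$, or a
variable that ranges over $\{0,1\}$. Let $f$ be a family of constructors $f_A$,
one for each symbol $A$. For $\alpha=A(\bar t)$ we write $f[\alpha]$ for the term
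$f_A(z,o,\bar t')$, where $\bar t'$ is $\bar t$ with $0$ and $1$ replaced by the
variables $z$ and $o$. Fix any relation $R$ of the source schema. Below we give
only the heads of the st-tgds. The body is always the conjunction of the atoms
$R(w,\dots,w)$ for all non-existential variables $w$ of the head. In $K_2$, for
fixed values $z\neq o$, the matches correspond exactly to the assignments of $0$
and $1$ to the other variables.

\paragraph{Machines as rules}
Take an alternating Turing machine with at most two successors per configuration
that works on $n$ binary cells. The atom $A_{s,i}(\bar b)$ says that the
configuration with state $s$, head position $i$, and tape $\bar b$ is accepting.
Accepting states give facts $A_{s,i}(\bar x)$. For every other state, position
$i$, and scanned bit, we write one rule $\gamma\leftarrow\alpha$ per successor if
the state is existential, and one rule $\gamma\leftarrow\alpha,\beta$ if it is
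universal. All atoms of such a rule have a bit at position $i$ and the variable
$x_j$ at each position $j\neq i$. In particular, \emph{each body atom contains all
variables of its rule}. Let $\alpha_0$ be the ground atom of the initial
configuration. Derivability of $\alpha_0$ is EXPTIME-hard, because alternating
polynomial space equals EXPTIME~\cite{CKS81}. Without universal states it is
PSPACE-hard. Both classes are closed under complement.

\paragraph{Lower bound for (1)}
Use $\Sb_0$ and a machine without universal states. The heads are $T(f[\alpha])$
for each fact $\alpha$, $\Triple(f[\alpha],p,f[\gamma])$ for each rule
$\gamma\leftarrow\alpha$, and
\[
\Triple(f[\alpha_0],q,z)\land\Triple(f[\alpha_0],q,o).
\]
There is no kind clash. In $K_2$, nodes with $z=o$ are not violations. For
$z\neq o$, the type $T$ reaches exactly the nodes of the derivable atoms. So the
setting is inconsistent iff $\alpha_0$ is derivable.

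\paragraph{Lower bound for (2)}
Use one type $T$ with the constraints $(T,p,T,\MAYBE)$ and $(T,q,T,\MAYBE)$. Every
head below also asserts $T$ for all its terms. Write each rule $\rho$ as
$\gamma\leftarrow\alpha,\beta$, repeating the body atom if necessary. Choose
$m\geq1$ and pairwise distinct words $u_\rho,v_\rho\in\{p,q\}^m$, two for each
rule. We write $t\xrightarrow{w}t'$ for a path labeled $w$ whose inner nodes are
fresh existential variables. Take two families $f,g$ of constructors and a ternary
constructor $\out$. A fact $\alpha$ gives the head
$\exists a.\ f[\alpha]\xrightarrow{p}a\land g[\alpha]\xrightarrow{p}a$. A rule
$\rho$ gives the head
\begin{align*}
\exists a,b,c.\quad
&f[\gamma]\xrightarrow{p}a\ \land\ g[\gamma]\xrightarrow{p}c\ \land{}\\
&f[\alpha]\xrightarrow{pu_\rho}a\ \land\ g[\alpha]\xrightarrow{pu_\rho}b\ \land\
 f[\beta]\xrightarrow{pv_\rho}b\ \land\ g[\beta]\xrightarrow{pv_\rho}c.
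\end{align*}
The last head is
$f[\alpha_0]\xrightarrow{p}\out(z,o,z)\land g[\alpha_0]\xrightarrow{p}\out(z,o,o)$.
The export $P(K_2)$ is a disjoint union of four parts, one for each value of
$(z,o)$.

Fix $z\neq o$. We claim that for every derivable ground atom $\gamma$, the nodes
$f[\gamma]$ and $g[\gamma]$ have $p$-successors, and the closure identifies all of
them. For facts this follows from functionality. For a rule, the induction
hypothesis for $\alpha$ and functionality along $u_\rho$ give $a\approx b$.
Likewise $b\approx c$. Hence $a\approx c$, which gives the claim for $\gamma$. So
if $\alpha_0$ is derivable, then $\out(z,o,z)\approx\out(z,o,o)$ is a value clash.

Suppose that $\alpha_0$ is not derivable. We map each part onto a graph in which
every node has at most one successor per predicate. With the type $T$ on all
nodes, this is a solution for $K_2$. In a part with $z=o$, map all placeholders
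to $\out(z,z,z)$.

In a part with $z\neq o$, use nulls $(\alpha,f,w)$ and $(\alpha,g,w)$ for ground
atoms $\alpha$ and words $w$ with $|w|<m$. Identify these two nulls iff $\alpha$
is derivable. Rename the distinct nodes $(\alpha_0,f,\varepsilon)$ and
$(\alpha_0,g,\varepsilon)$ to $\out(z,o,z)$ and $\out(z,o,o)$. Map the
placeholders as follows.
\begin{itemize}
\item The inner node of a path that is reached from $f[\alpha]$ by $pw$ goes to
$(\alpha,f,w)$, and likewise for $g$.
\item The placeholder of a ground fact $\alpha$ goes to $(\alpha,f,\varepsilon)$,
which equals $(\alpha,g,\varepsilon)$.
\item For a ground rule $\gamma\leftarrow\alpha,\beta$, the placeholder $a$ goes
to $(\gamma,f,\varepsilon)$ and $c$ goes to $(\gamma,g,\varepsilon)$. The
placeholder $b$ goes to the image of $a$ if $\alpha$ is derivable, and to the
image of $c$ otherwise.
\end{itemize}
Functionality is clear except at the nodes $(\alpha',f,w)$ and $(\alpha',g,w)$
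with $|w|=m-1$. Consider the edges that leave them with a label $e$. The word $we$
determines a rule and a position in its body. The atom $\alpha'$ then determines
the ground instance of the rule, because each body atom contains all variables.
So there is at most one such edge for $f$ and one for $g$. We must check that
their ends coincide when $\alpha'$ is derivable. If $\alpha'$ is in the first
position, the ends are the images of $a$ and $b$, which are equal by definition.
If it is in the second position, the ends are the images of $b$ and $c$. These
are equal by definition unless the first atom is derivable too. In that case
$\gamma$ is derivable, and $a,b,c$ have the same image. Thus the setting is
inconsistent iff $\alpha_0$ is derivable.

\paragraph{Lower bound for (3)}
Satisfiability of a set of universally quantified clauses over Boolean atoms is
NEXPTIME-hard (cf.~\cite{Lew80}). To see this, start from the NEXPTIME-complete
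problem of tiling a $2^n\times2^n$ square, given the tiles, their compatibility
relations, and some prescribed cells~\cite{Pap94}. Use a symbol $A_d$ of arity
$2n$ for every tile $d$, the clause $\bigvee_dA_d(\bar x,\bar y)$, and unit
clauses for the prescribed cells. For every horizontally incompatible pair
$(d,d')$ and every $i<n$, add
\[
\lnot A_d(\bar u01^i,\bar y)\lor\lnot A_{d'}(\bar u10^i,\bar y),
\]
and add the corresponding vertical clauses.

We may assume that each clause has three literals with three different symbols.
To achieve this, first split long clauses with fresh symbols that carry all
variables of the clause. Then replace each occurrence of an atom by an atom with
a fresh symbol, made equivalent to it by two binary clauses. Finally pad short
clauses with fresh nullary symbols, in all combinations of signs.

The shape schema has the types $\mathit{Var}$, $\mathit{Cl}$, $\mathit{Tr}$,
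$\mathit{Fa}$, $\mathit{Any}$ and the constraints
\begin{gather*}
(\mathit{Var},p,\mathit{Tr},\MAYBE),\quad(\mathit{Var},p,\mathit{Fa},\MAYBE),\quad
(\mathit{Tr},q,\Literal,\ONE),\quad(\mathit{Fa},q,\mathit{Any},\ONE),\\
(\mathit{Cl},p,\mathit{Tr},\MANY),\quad(\mathit{Cl},p,\mathit{Fa},\MAYBE),\quad
(\mathit{Cl},p,\mathit{Any},\MAYBE).
\end{gather*}
No node of a valid graph has both $\mathit{Tr}$ and $\mathit{Fa}$, since its only
$q$-successor would be both literal and non-literal. Take two families $v,f$ of
constructors, where those in $f$ have one extra argument. The \emph{node of}
$\alpha$ is $f[\alpha]$ with the extra argument $o$. The node of $\lnot\alpha$ is
$f[\alpha]$ with the extra argument $z$. There are two kinds of heads.
\begin{itemize}
\item For each symbol $A$, let $\alpha=A(\bar x)$ with distinct variables. The
head asserts $\mathit{Var}(v[\alpha])$ and has $p$-edges from $v[\alpha]$ to the
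nodes of $\alpha$ and $\lnot\alpha$.
\item For each clause $\kappa$ with variables $\bar x$, take a new constructor
$c_\kappa$. The head asserts $\mathit{Cl}(c_\kappa(z,o,\bar x))$ and has $p$-edges
from this term to the nodes of the three disjuncts of $\kappa$.
\end{itemize}
The setting is constructive.

Suppose that it is consistent. Take a solution for $K_2$ and fix $z\neq o$. Make a
ground atom true iff its node has the type $\mathit{Tr}$. The nodes of $\alpha$
and $\lnot\alpha$ are distinct successors of a $\mathit{Var}$-node, so one of them
has $\mathit{Fa}$ and at most one has $\mathit{Tr}$. The three disjuncts of a
ground clause have distinct nodes, and at most two of these are given to the
constraints of $\mathit{Cl}$ with multiplicity $\MAYBE$. So one of them has
$\mathit{Tr}$, and the corresponding disjunct is true. Hence the clauses are
satisfiable.

Conversely, take a model of the clauses and any instance $I$. Consider the part of
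$P(I)$ for a pair $(z,o)$. If $z\neq o$, read $o$ as $1$ and every other value as
$0$. Every node built by $f$ then stands for a ground atom or its negation. Give
it the profile $\{\mathit{Tr},\mathit{Any}\}$ if this is true in the model, and
$\{\mathit{Fa},\mathit{Any}\}$ otherwise. If $z=o$, give all nodes built by $f$
the profile $\{\mathit{Tr},\mathit{Any}\}$. All other nodes keep their asserted
type. Add the required $q$-edges, leading to a fresh literal null or to a fresh
IRI null of type $\mathit{Any}$.

A $\mathit{Var}$-node now has either one successor, of type $\mathit{Tr}$, or two,
one of type $\mathit{Tr}$ and one of type $\mathit{Fa}$. A $\mathit{Cl}$-node has
at most two successors without $\mathit{Tr}$, and they can be given to the
constraints with the targets $\mathit{Fa}$ and $\mathit{Any}$. So the graph is a
solution for $I$, and the setting is consistent. \qed

\end{document}
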